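# ASYMPTOTIC NORMALITY OF KERNEL DENSITY ESTIMATOR FOR LINEAR PROCESS AT POINTS OF LOW DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data with a bounded density, a kernel estimator with a bounded, compactly supported kernel is asymptotically normal at any points, fixed or moving, where the effective number of observations diverges. We study how far this extends to a linear process $X_t=\sum_{r\ge0}a_rZ_{t-r}$ with absolutely summable coefficients and i.i.d. square integrable innovations whose characteristic function satisfies $\int|u\phi(u)|\,du<\infty$. If $|a_r|\asymp r^{-a}$ with $a>1$, the property holds for all such innovations with a finite moment of order $q\ge2$ if and only if the bandwidths satisfy $nb_n^{qa}=\mathcal O(1)$. At fixed points, zeros of the density included, the obstacle is fast decay of the coefficients. If the kernel is symmetric and unimodal and $|a_{r+1}/a_r|\to\rho$, the property holds at fixed points for all such square integrable innovations and all bandwidths if and only if $\rho>0$. Thus it holds for $a_r=2^{-r}$ and fails for $a_r=1/r!$.

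## 1. Introduction

Suppose that we observe $X_1,\dots,X_n$, where

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r}\tag{1.1}$$

and the $Z_t$ are independent copies of a centered, square integrable variable $Z$. The density $f$ of $X_t$ is estimated by

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big),\qquad b_n\to0,\quad nb_n\to\infty.\tag{1.2}$$

Asymptotic normality of $(nb_n)^{1/2}(f_n(x)-Ef_n(x))$, with the variance $f(x)\int K^2$ of the independent case, goes back to Chanda [2]. Hallin and Tran [9] obtained joint normality at several points when $|a_r|=\mathcal O(r^{-a})$, $a>4$, under a further restriction on $b_n$. Furmańczyk [6] removed that restriction and, under (C.2) below, required of the coefficients only that

$$\sum_{r\ge j}a_r^2=\mathcal O(j^{-3-\sigma})\quad\text{for some }\sigma>0.\tag{1.3}$$

Wu and Mielniczuk [13] showed that $\sum|a_r|<\infty$ suffices when $Z$ has a Lipschitz density. There are extensions to weakly dependent sequences [1] and to random fields [5], [11].

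These theorems concern fixed points and the norming $(nb_n)^{1/2}$. They give no nondegenerate limit in the tails, at the edge of the support, or at other zeros of $f$. For independent data such places need no separate treatment. Put

$$v_n(x)=EK^2\Big(\frac{x-X_1}{b_n}\Big),\qquad T_n(x)=\frac{nb_n\big(f_n(x)-Ef_n(x)\big)}{(nv_n(x))^{1/2}},$$

and call a sequence of points $(x_n)$ *admissible* if $nv_n(x_n)\to\infty$. For the uniform kernel this says that the expected number of observations in the window diverges. For independent data, bounded $f$ and bounded, compactly supported $K$, Lindeberg's theorem gives $T_n(x_n)\xrightarrow{\mathcal D}\mathcal N(0,1)$ for every admissible sequence.

This note determines how far the result of [6] can be improved in that direction. For moving points and polynomially decaying coefficients, a bandwidth condition is unavoidable, and we find the exact one. For fixed points, what helps is a *lower* bound on the coefficients: every filter with $a_{r+1}/a_r\to0$ admits a counterexample. We know of no earlier result of either kind.

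The martingale decomposition used below is that of [13], and the coupling bound for projections is that of Wu [12]. Clustering caused by one large innovation is familiar from extreme value theory [4]. The product of the tail and decay exponents appears, for fixed test functions, in Surgailis [10] and in Chen and Wu [3]. Our fixed-point example uses a different mechanism, in which many large innovations nearly cancel.

## 2. Assumptions and statements of the results

We use the following conditions.

(C.1) $a_0\ne0$ and $A:=\sum_r|a_r|<\infty$.

(C.2) The characteristic function $\phi$ of $Z$ satisfies $\int|u\phi(u)|\,du<\infty$.

(C.3) $K$ is a bounded probability density vanishing outside $[-1,1]$.

(C.4) $K$ is even and nonincreasing on $[0,\infty)$.

(C.5) $\#\{r:|a_r|>\varepsilon\}=\mathcal O(\varepsilon^{-1/a})$ as $\varepsilon\to0$, and $E|Z|^q<\infty$, where $a>1$ and $q\ge2$.

(C.6) For some $c>0$ and all small $\varepsilon>0$, the interval $[c\varepsilon,\varepsilon]$ contains some $|a_r|$.

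The first part of (C.5) holds if $|a_r|=\mathcal O(r^{-a})$. Under (C.1), condition (C.6) holds if $\liminf|a_{r+1}/a_r|>0$. It also holds for every causal ARMA filter which is not a finite moving average. Indeed, the coefficients then eventually obey an invertible linear recursion of some order $p$, so $\max_{0\le j<p}|a_{r+j}|$ falls by at most a fixed factor at each step.

We consider the convergence

$$\big(T_n(x_{n,1}),\dots,T_n(x_{n,s})\big)\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,I_s)\tag{2.1}$$

for admissible sequences, always assuming that $|x_{n,i}-x_{n,j}|>2b_n$ for $i\ne j$ and large $n$. In our counterexamples, an admissible sequence satisfies

$$\limsup_{n\to\infty}P\big(f_n(x_n)=0\big)=1.\tag{2.2}$$

In that case no centering and norming makes $f_n(x_n)$ asymptotically standard normal.

**THEOREM 2.1** (moving points). *Assume* (C.1) *and* (C.3).

(i) *If* (C.2) *and* (C.5) *hold and $nb_n^{qa}=\mathcal O(1)$, then* (2.1) *holds for all admissible sequences. Neither* (C.5) *nor the bound on $nb_n^{qa}$ is needed if $Z$ is bounded or if only finitely many $a_r$ are nonzero.*

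(ii) *Let $|a_r|\asymp r^{-a}$, $a>1$, $q\ge2$, and let $nb_n^{qa}$ be unbounded. Then there is an innovation law satisfying* (C.2) *and $E|Z|^q<\infty$ for which* (2.2) *holds for some admissible sequence. Its density is positive, even, unimodal and infinitely differentiable.*

For example, let $|a_r|\asymp r^{-a}$ and $b_n=n^{-1/5}$. The normal approximation is valid at all admissible points, for all square integrable innovations satisfying (C.2), exactly when $a\ge5/2$.

**THEOREM 2.2** (fixed points). *Assume* (C.1), (C.3) *and* (C.4).

(i) *If* (C.2) *and* (C.6) *hold, then* (2.1) *holds at any distinct fixed points $x_1,\dots,x_s$, for all bandwidths such that $nv_n(x_i)\to\infty$ for each $i$.*

(ii) *Let $a_r\ne0$ for large $r$ and $a_{r+1}/a_r\to0$. Let $\Theta:[0,\infty)\to[0,\infty)$ be any nondecreasing function. Then there are an innovation law, a point $x$ and bandwidths such that $nv_n(x)\to\infty$ and* (2.2) *holds with $x_n=x$. The law has an infinitely differentiable density and satisfies* (C.2) *and $E\Theta(|Z|)<\infty$.*

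When $\rho=\lim|a_{r+1}/a_r|$ exists, part (i) covers $\rho>0$ and part (ii) covers $\rho=0$. Part (ii) also shows that no moment condition can replace the boundedness of $Z$ in the second sentence of Theorem 2.1 (i).

## 3. Auxiliary results and proofs

Write $b=b_n$ and $\mathcal F_t=\sigma(Z_u,\ u\le t)$. The letter $M$ stands for constants independent of $n$ and $r$. Let $h_l$ be the density of $\sum_{r<l}a_rZ_{-r}$. Conditions (C.1)–(C.3) are assumed in Lemmas 3.1–3.5.

**LEMMA 3.1.** *The densities $h_l$, $l\ge1$, and $f$ are bounded and Lipschitz, with common constants. If infinitely many $a_r$ are nonzero, then for some $l$ the function $h=h_l$ satisfies*

$$|h(u)-h(u')|^2\le M\min(1,|u-u'|^2)\big(h(u)+h(u')\big).\tag{3.1}$$

*Proof.* By Fourier inversion, $h_1$ and $h_1'$ are bounded. The other densities are convolutions of $h_1$ with probability measures.

The function $\phi$ is Lipschitz with constant $E|Z|$. So for $u>0$ we have $|\phi|\ge|\phi(u)|/2$ on $[u,\,u+|\phi(u)|/(2E|Z|)]$, and (C.2) gives $|u||\phi(u)|^2\le M$. Choose $l$ so that three of $a_0,\dots,a_{l-1}$ are nonzero. Then $\int u^2\prod_{r<l}|\phi(a_ru)|\,du<\infty$, and $h''$ is bounded.

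Since $0\le h(u)+th'(u)+t^2\|h''\|_\infty/2$ for all $t$, we get Glaeser's inequality [7], $(h')^2\le2\|h''\|_\infty h$. Thus $h^{1/2}$ is bounded and Lipschitz. Factoring $h(u)-h(u')$ as a difference of squares gives (3.1). ∎

We shall work with functions $H=H_n$ such that

$$0\le H\le1,\qquad H=0\text{ off an interval of length }2b,\qquad EH^2(X_0)\le1/n.\tag{3.2}$$

Put

$$D_n(H)=\sum_{t=1}^n\big(E(H(X_t)\mid\mathcal F_{t-1})-EH(X_t)\big).$$

For the admissible sequences in (2.1), let

$$G_i(y)=(nv_n(x_{n,i}))^{-1/2}K\big((x_{n,i}-y)/b\big).$$

Then $\|G_i\|_\infty\to0$ and $EG_i^2(X_0)=1/n$. Hence $G_i$ and $G_i^2$ satisfy (3.2) for large $n$.

**LEMMA 3.2.** *If $D_n(G_i)$ and $D_n(G_i^2)$ tend to zero in probability for each $i$, then* (2.1) *holds.*

*Proof.* The conditional density of $X_t$ given $\mathcal F_{t-1}$ is bounded by $\|h_1\|_\infty$. Under (3.2), the conditional Cauchy–Schwarz inequality therefore gives

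$$E\big(E(H(X_t)\mid\mathcal F_{t-1})\big)^2\le Mb/n.\tag{3.3}$$

Let $G=\sum\lambda_iG_i$. The supports are disjoint, so $G^2=\sum\lambda_i^2G_i^2$. The martingale differences $G(X_t)-E(G(X_t)\mid\mathcal F_{t-1})$ are bounded by $2\|G\|_\infty\to0$. By (3.3), their conditional variances add up to

$$\sum_i\lambda_i^2\big(1+D_n(G_i^2)\big)+\mathcal O_P(b)\xrightarrow{P}\sum_i\lambda_i^2.$$

These two properties imply that their sum converges in law to $\mathcal N(0,\sum\lambda_i^2)$ ([8], Corollary 3.1). That sum equals $\sum\lambda_i(T_n(x_{n,i})-D_n(G_i))$, and the Cramér–Wold device applies. ∎

Fix $l$ and $h=h_l$ as in Lemma 3.1. If only finitely many $a_r$ are nonzero, take instead $l$ beyond the last of them. For $0<\tau\le\infty$ define

$$\bar Z_t=Z_tI\{|Z_t|\le\tau\},\qquad R_t=\sum_{r\ge l}a_rZ_{t-r},\qquad\bar R_t=\sum_{r\ge l}a_r\bar Z_{t-r},$$

$$\psi(u)=\int H(y)h(y-u)\,dy,\qquad\Psi(u)=\int H^2(y)h(y-u)\,dy,$$

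$$W=n\Psi(\bar R_0),\qquad\zeta_r=\min(1,a_r^2\bar Z_{-r}^2).$$

Note that $\psi(R_t)=E(H(X_t)\mid\mathcal F_{t-l})$ and $\Psi(R_t)=E(H^2(X_t)\mid\mathcal F_{t-l})$.

**LEMMA 3.3.** *If $H$ satisfies* (3.2), *then, with $M$ independent of $\tau$,*

$$\Big\|D_n(H)-\sum_{t=1}^n\big(\psi(R_t)-E\psi(R_t)\big)\Big\|_2\le Mb^{1/2},\tag{3.4}$$

$$\Big\|\sum_{t=1}^n\big(\psi(\bar R_t)-E\psi(\bar R_t)\big)\Big\|_2\le Mb^{1/2}\Big((EW)^{1/2}+\sum_{r\ge l}(EW\zeta_r)^{1/2}\Big).\tag{3.5}$$

*In particular,* (2.1) *holds if, for each $i$,*

$$E\big(Z_{-r}^2G_i^2(X_0)\big)\le M/n\quad\text{for all }r\ge l\text{ with }a_r\ne0.\tag{3.6}$$

*Proof.* Let $P_t=E(\cdot\mid\mathcal F_t)-E(\cdot\mid\mathcal F_{t-1})$. The difference in (3.4) is $\sum_{j=1}^{l-1}\sum_{t=1}^nP_{t-j}H(X_t)$. Each inner sum has orthogonal terms, so its variance is at most $Mb$ by (3.3).

Inequality (3.5) is trivial for a finite moving average. Otherwise the Cauchy–Schwarz inequality and (3.1) give

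$$|\psi(u)-\psi(u')|^2\le Mb\min(1,|u-u'|^2)\big(\Psi(u)+\Psi(u')\big).$$

Obtain $\bar R_0'$ from $\bar R_0$ by replacing $\bar Z_{-r}$ with an independent copy $\bar Z'$. Then $P_{-r}\psi(\bar R_0)=E(\psi(\bar R_0)-\psi(\bar R_0')\mid\mathcal F_{-r})$. By exchangeability of the two copies,

$$n\|P_{-r}\psi(\bar R_0)\|_2^2\le Mb\,E\big(W\min(1,a_r^2(\bar Z_{-r}-\bar Z')^2)\big)\le Mb\big(EW\zeta_r+a_r^2EW\big).$$

We have $\psi(\bar R_t)-E\psi(\bar R_t)=\sum_{r\ge l}P_{t-r}\psi(\bar R_t)$, and for fixed $r$ the terms are orthogonal in $t$. Summing the norms over $r$ proves (3.5).

Finally, take $\tau=\infty$ and $H=G_i$ or $H=G_i^2$. Then $EW\le1$, and (3.6) gives $EW\zeta_r\le Ma_r^2$. So $\|D_n(H)\|_2\le Mb^{1/2}$, and Lemma 3.2 applies. ∎

The next lemma is a form of the standard entropy inequality. It limits the number of innovations that the weight $W$ can force to be large.

**LEMMA 3.4.** *Let $S$ be a finite sum of independent variables with values in $[0,c]$. Let $W$ be any random variable with $0\le W\le n$ and $EW\le2$. If $\kappa\log n\ge1$, then*

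$$EWS\le(1+2/\kappa)c+2n^\kappa ES.$$

*Proof.* Put $\theta=\kappa\log n$ and $t=c/\kappa+n^\kappa ES/\theta$. Convexity and independence give $Ee^{\theta S/c}\le\exp(n^\kappa ES/c)$, so $Ee^{\theta(S-t)/c}\le1/n$. Since $S\le t+(c/\theta)e^{\theta(S-t)/c}$, we obtain $EWS\le2t+c/\theta$. ∎

**LEMMA 3.5.** *If* (C.6) *holds and $Z$ is unbounded, then $\{f>0\}$ is the whole line or an open half-line.*

*Proof.* For $r\ge1$ let $f^{(r)}$ be the density of $X_0-a_rZ_{-r}$. These densities are uniformly Lipschitz, and $f(y)=Ef^{(r)}(y-a_rZ)$. Hence $\|f-f^{(r)}\|_\infty\le M|a_r|$.

Fix $\varepsilon>0$ and points $z_j$ in the support of $Z$ with $|z_j|\to\infty$. By (C.6), after passing to a subsequence, there are $r_j\to\infty$ with $a_{r_j}z_j\to u$ and $c\varepsilon\le|u|\le\varepsilon$. If $f(y)>0$, then $f^{(r_j)}(y+u-a_{r_j}z_j)>0$ for large $j$. By continuity,

$$f(y+u)=Ef^{(r_j)}(y+u-a_{r_j}Z)>0.$$

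So the nonempty open set $\{f>0\}$ is mapped into itself by arbitrarily small nonzero translations. These can be taken of one sign, and the assertion follows. ∎

The last lemma is deterministic. It gives a finite pattern of inputs whose response stays at a prescribed level $y$ for $N$ consecutive times. Any other way of reaching that level with the same input values uses more inputs.

A *word* is a sequence $w=(w_r)_{r\ge0}$ with letters in $\{0,1,\dots,m\}$. Given reals $z_1,\dots,z_m$, put $z_0=0$ and $Y(w)=\sum_ra_rz_{w_r}$.

**LEMMA 3.6.** *Let $a_r\ne0$ for large $r$ and $a_{r+1}/a_r\to0$. Let $N,L$ be positive integers and $y,\delta,B>0$. Then there are integers $m$, $Q$ and $L\le i_1<\dots<i_m\le Q-N$, and reals $z_1,\dots,z_m$, such that*

$$\sum_{\mu=1}^ma_{i_\mu+j}z_\mu=y\quad(0\le j<N),\qquad\max_\mu|z_\mu|\sum_{r>Q}|a_r|\le\delta/2,\tag{3.7}$$

*and every word has at least one of the following properties:*

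(a) $|Y(w)|\le\delta$;

(b) $Y(w)\ge2y-\delta$ *or* $|Y(w)|\ge B$;

(c) $|Y(w)-y|\le\delta$, *and either more than $m$ of $w_0,\dots,w_Q$ are nonzero, or there is $0\le j<N$ with $w_{i_\mu+j}=\mu$ for all $\mu=1,\dots,m$.*

*Proof.* Since $\sum_{j>r}|a_j|=o(|a_r|)$, we have the following fact.

(D) For every finite $F\subset\mathbf R$ there are $r_F$ and $c_F>0$ such that $|\sum_jd_ja_j|\ge c_F|a_r|$ whenever all $d_j\in F$ and the first nonzero $d_j$ has index $r\ge r_F$.

We take $r_F$ so large that $|a_r|$ is positive and decreasing from $r_F$ on. We also enlarge $L$ so that each $a_r$ with $r\ge L$ is nonzero and differs from all other coefficients.

*Step 1: the positions.* Let $\mathbf a_i=(a_i,\dots,a_{i+N-1})$. By (D), for every nonzero $\alpha\in\mathbf R^N$ we have $\alpha\cdot\mathbf a_i\ne0$ for all large $i$. We can therefore choose $L\le i_1<i_2<\dots$ inductively so that any $N$ of the vectors $\mathbf a_{i_\mu}$ are linearly independent.

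For $m\ge N+2$, let $V_m\subset\mathbf R^m$ be the image of the injective map $\alpha\mapsto(\alpha\cdot\mathbf a_{i_\mu})_{\mu\le m}$. A nonzero vector of $V_m$ has at most $N-1$ zero coordinates, hence at least three nonzero ones. So $V_m$ contains no coordinate vector and no difference of two distinct coordinate vectors. Consequently there is $\mathbf g\in V_m^\perp$ whose coordinates $g_1,\dots,g_m$ are distinct and nonzero. Put $g_0=0$.

*Step 2: the null words.* Define $\mathbf u(w)\in\mathbf R^m$ by $u_\mu(w)=\sum_{r:w_r=\mu}a_r$. Call $w$ *null* if $\mathbf g\cdot\mathbf u(w)=\sum_ra_rg_{w_r}=0$. We claim that there are finitely many null words. We also claim that, for some $c>0$ and all large $Q$, every word either agrees with a null word on $[0,Q]$ or satisfies

$$|\mathbf g\cdot\mathbf u(w)|\ge c|a_Q|.\tag{3.8}$$

Apply (D) to $F=\{g_\mu-g_\nu:0\le\mu,\nu\le m\}$, and divide the words into finitely many classes according to their first $r_F$ letters. By (D), a class contains at most one null word. If it contains none, then $|\mathbf g\cdot\mathbf u(w)|$ has a positive minimum on the class, by compactness in the product topology. If it contains one, and $w$ first differs from it at $r\le Q$, then $|\mathbf g\cdot\mathbf u(w)|\ge c_F|a_r|\ge c_F|a_Q|$. Both claims follow.

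*Step 3: the choice of $m$.* Let $\mathcal A_m$ be the set of $\alpha=(\alpha_0,\dots,\alpha_{N-1})$ such that $(\alpha\cdot\mathbf a_{i_\mu})_{\mu\le m}=\mathbf u(w)$ for some word $w$. Such a word is null, so $\mathcal A_m$ is finite. Replacing the letter $m+1$ by $0$ shows that $\mathcal A_{m+1}\subset\mathcal A_m$. These sets are therefore eventually constant, and we fix an $m$ at which they have stabilized.

We show that $\mathcal A_m\subset\{0,1\}^N$. Let $\alpha\in\mathcal A_m$, put $\alpha_j=0$ for $j\notin[0,N)$, and let $F$ consist of all numbers $-\alpha_j$ and $1-\alpha_j$. Take $m'>\max(m,2r_F)$ and a word $w$ witnessing $\alpha\in\mathcal A_{m'}$. Some letter $\mu\ge1$ has $i_\mu\ge r_F$ and does not occur in $w$ before position $r_F$. For this letter,

$$\sum_{r\ge r_F}\big(I\{w_r=\mu\}-\alpha_{r-i_\mu}\big)a_r=0.$$

By (D) all the brackets vanish, so $\alpha\in\{0,1\}^N$.

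*Step 4: the values.* The solutions $\mathbf z'$ of $\sum_\mu z'_\mu\mathbf a_{i_\mu}=(y,\dots,y)$ form a coset of $V_m^\perp$. If $\mathbf u(w)\notin V_m$, then $\mathbf z'\cdot\mathbf u(w)$ is a nonconstant affine function on this coset. We can thus choose $\mathbf z'$ so that $|\mathbf z'\cdot\mathbf u(w)|\ge B+\delta$ for the finitely many null words with $\mathbf u(w)\notin V_m$.

For each remaining null word, Step 3 gives $\mathbf z'\cdot\mathbf u(w)=y\sum_j\alpha_j\in\{0,y,2y,\dots\}$. If the value is $y$, then there is $j$ with $u_\mu(w)=a_{i_\mu+j}\ne0$ for all $\mu$. In that case every nonzero letter occurs in $w$. Either each occurs exactly once, necessarily at position $i_\mu+j$, or $w$ has more than $m$ nonzero entries.

Set $\mathbf z=\mathbf z'+\Lambda\mathbf g$, where $\Lambda=|a_Qa_{Q+1}|^{-1/2}$. As $Q\to\infty$,

$$\Lambda|a_Q|\to\infty,\qquad\max_\mu|z_\mu|\sum_{r>Q}|a_r|\to0,$$

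while $|\mathbf z'\cdot\mathbf u(w)|\le A\max|z'_\mu|$ for all words. Thus, for large $Q$, (3.7) holds and (3.8) implies $|Y(w)|\ge B$.

A word which agrees on $[0,Q]$ with a null word $w^*$ has $|Y(w)-\mathbf z'\cdot\mathbf u(w^*)|\le\delta$. It remains to take $Q\ge i_m+N$ so large that every null word with more than $m$ nonzero entries has more than $m$ of them in $[0,Q]$. ∎

**Proof of Theorem 2.1 (i).** Condition (3.6) is obvious for bounded $Z$ and vacuous for a finite moving average. So assume (C.5) and $bn^{1/(qa)}\le M$. By Lemma 3.2 it suffices to show that $E|D_n(H)|\to0$ under (3.2).

Fix $\varepsilon\in(0,1)$ and let $\tau=\varepsilon n^{1/q}$. Rank the nonzero $a_r$, $r\ge l$, by decreasing modulus. By (C.5), the $k$th has modulus at most $Mk^{-a}$. Hence $\sum_{r\ge l}\min(1,|a_rz|)\le M|z|^{1/a}$.

The functions $\psi$ and $\Psi$ are bounded by $Mb$ and have Lipschitz constants at most $Mb$. Therefore

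$$\begin{aligned}nE|\psi(R_0)-\psi(\bar R_0)|+nE|\Psi(R_0)-\Psi(\bar R_0)|&\le Mnb\,E|Z|^{1/a}I\{|Z|>\tau\}\\&\le M\varepsilon^{1/a-q}\,bn^{1/(qa)}E|Z|^qI\{|Z|>\tau\}\to0.\end{aligned}\tag{3.9}$$

In particular, for large $n$ we have $EW\le2$ and $W\le Mnb\le n$.

Let $B_j$ be the set of indices $r$ whose rank lies in $[2^j,2^{j+1})$. Then

$$\zeta_r\le\min(1,M2^{-2aj}\tau^2)\quad(r\in B_j),\qquad\sum_{r\in B_j}E\zeta_r\le M2^{j(1-2a)}.$$

Apply the Cauchy–Schwarz inequality within each $B_j$, and then Lemma 3.4 with $\kappa=1/(2qa)$. This gives

$$\sum_{r\ge l}(EW\zeta_r)^{1/2}\le M\sum_{j\ge0}\Big(2^{j/2}\min(1,2^{-aj}\tau)+n^{\kappa/2}2^{j(1-a)}\Big)\le M\big(\tau^{1/(2a)}+n^{\kappa/2}\big).$$

Now $b\tau^{1/a}\le M\varepsilon^{1/a}$ and $bn^\kappa\to0$. By (3.4), (3.5) and (3.9),

$$\limsup_nE|D_n(H)|\le M\varepsilon^{1/(2a)},$$

where $M$ does not depend on $\varepsilon$. Let $\varepsilon\to0$. ∎

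In both constructions below, $U$ has an even, unimodal, infinitely differentiable density which is positive exactly on $(-1,1)$.

**Proof of Theorem 2.1 (ii).** We shall choose integers $n_1\ge4$ and $n_{k+1}\ge4n_k$. Put $z_0=1$ and

$$z_k=(2^{-k}n_k)^{1/q},\qquad\pi_k=1/(kn_k)\qquad(k\ge1).$$

Let $Z=z_JU$, where the *level* $J\ge0$ is independent of $U$ and $P(J=k)=\pi_k$ for $k\ge1$. Whatever the $n_k$, we have $E|Z|^q\le2$, $E|Z|\le2$ and $P(J\ge k)\le2\pi_k$. Since $1\le z_k\uparrow\infty$, condition (C.2) and the stated properties of the density hold.

Let $c_1r^{-a}\le|a_r|\le c_2r^{-a}$ for large $r$. Given $n_1,\dots,n_{k-1}$, put

$$y=Az_{k-1}+8A+3,\qquad Q=\Big\lfloor\tfrac12\big(c_1z_k/(2y)\big)^{1/a}\Big\rfloor.$$

If $n_k$ is large, then $b_{n_k}<1$, $Q\pi_k\le1/4$, and $2y\le|a_r|z_k\le c_3y$ for $Q<r\le2Q$. Here $c_3$ depends only on the coefficients.

For each such $r$, consider the event on which:

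- $Z_{-r}$ has level $k$ and $a_rZ_{-r}\ge y$;
- no other lag in $(Q,2Q]$ has level $k$;
- $|X_0-a_rZ_{-r}|\le8A$.

These events are disjoint. By independence and Markov's inequality, each has probability at least $\frac12\pi_kP(U\ge\frac12)$. On each of them $X_0\in I:=[Az_{k-1}+3,(c_3+1)y]$. Fubini's theorem yields

$$\int_{I+[-1,1]}v_{n_k}(x)\,dx\ge\tfrac12\,b_{n_k}Q\pi_kP(U\ge\tfrac12)\int K^2.$$

Hence, whatever the later choices, there is a point $x_{n_k}\ge Az_{k-1}+2$ with

$$n_kv_{n_k}(x_{n_k})\ge C_k\,b_{n_k}n_k^{1/(qa)},$$

where $C_k>0$ does not depend on $n_k,n_{k+1},\dots$. As $nb_n^{qa}$ is unbounded, we can choose $n_k$ so that the right-hand side exceeds $k$. Once the law is determined, fix these points. For all other $n$, let $x_n$ be one fixed point where $f>0$. Then $(x_n)$ is admissible.

Let $n=n_k$. With probability at least $1-6/k$, all $Z_t$ with $|t|\le n$ have level below $k$. In that case

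$$\max_{1\le t\le n}|X_t|\le Az_{k-1}+c_2\sum_{j>n}j^{-a}|Z_{-j}|.$$

The last sum tends to zero in $L^1$, whereas the window around $x_n$ lies to the right of $Az_{k-1}+1$. This proves (2.2). ∎

**Proof of Theorem 2.2 (i).** We verify (3.6) for $x=x_i$ and $G=G_i$. We may assume that $Z$ is unbounded.

If $f(x)>0$, then $v_n(x)\sim bf(x)\int K^2$. So for $r\ge1$,

$$E\big(Z_{-r}^2G^2(X_0)\big)\le\|h_1\|_\infty EZ^2\int G^2\le M/n.$$

If $f(x)=0$, then $\{f>0\}$ is a half-line by Lemma 3.5, and admissibility forces $x$ to be its endpoint. By symmetry suppose that $X_0\ge x$ a.s. Then every $a_rZ$ is bounded below. As $Z$ is unbounded, the convex hull of its support has exactly one finite endpoint $z_*$, and $V:=a_r(Z_{-r}-z_*)\ge0$ for every $r$.

By (C.4), $G^2(X_0)=G^2(\max(X_0,x))$ is a nonincreasing function of $X_0$. Moreover, $X_0-V$ is independent of $V$. A nondecreasing and a nonincreasing function of $V$ have nonpositive covariance, so $E(V^2G^2(X_0))\le EV^2/n$. For $a_r\ne0$ this reads

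$$E\big((Z_{-r}-z_*)^2G^2(X_0)\big)\le E(Z-z_*)^2/n,$$

which implies (3.6). ∎

**Proof of Theorem 2.2 (ii).** We may assume $\Theta(t)\ge t^2$. We construct an uncentered law. Centering it afterwards translates the process, and $x$ is translated with it.

Each innovation receives a random label. For $k\ge1$ and $1\le\mu\le m_k$, the label $(k,\mu)$ has probability $\pi_k$ and *level* $k$. Given this label, the innovation is distributed as $z_{k,\mu}+\delta_kU/A$. With the remaining probability, which will be at least $1/2$, the innovation has level $0$ and is distributed as $U$.

Let $S_k$ be the union of the supports of the components of level at most $k$. Put

$$s_k=\max_{z\in S_k}|z|,\qquad\mathcal X_k=\Big\{\sum_ra_ru_r:\ u_r\in S_k\text{ for all }r\Big\}.$$

The sets $S_k$ and $\mathcal X_k$ are compact and contain $0$. Take $x=A+1$, so that $x\notin\mathcal X_0$. By (C.4) there is $\gamma\in(0,1)$ with $K\ge\gamma$ on $[-\gamma,\gamma]$.

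*Stage $k$.* Suppose that the levels below $k$ are constructed and $x\notin\mathcal X_{k-1}$. Put

$$\beta_k=\min\big(1/k,\ \operatorname{dist}(x,\mathcal X_{k-1})/3\big),\qquad\delta=\delta_k=\gamma\beta_k/9,\qquad\xi=\min\mathcal X_{k-1}.$$

Choose $L$ with $s_{k-1}\sum_{r\ge L}|a_r|\le\delta$. Let $\Omega$ be the event that all $Z_{-r}$ with $0\le r<L$ have level below $k$ and $\sum_{r<L}a_rZ_{-r}<\xi+2\delta$. Some point of $S_{k-1}^L$ satisfies this strict inequality. Hence $P(\Omega)\ge p$ for some $p>0$ which does not depend on the levels still to be constructed.

Apply Lemma 3.6 with this $L$ and $\delta$, and with

$$N\ge2(1+k^2/\gamma^2)/p,\qquad y=x-\xi+3\delta,\qquad B=As_{k-1}+x+3.$$

It supplies $m=m_k$, $Q$, the positions $i_\mu$ and the values $z_{k,\mu}$.

Finally, take $\pi=\pi_k>0$ so small that the following conditions hold:

1. $m\pi\big((1+A/\delta)^k+\Theta(s_k+2)\big)\le2^{-k-1}$;
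2. $Am\pi s_k\le2^{-k}\delta_j\pi_j^{m_j+1}$ for $1\le j<k$;
3. $(Q+1)m\pi\le1/2$ and $\big(((Q+1)m)^{m+1}+1\big)\pi\le1$;
4. $n_k:=\lceil1/(k\pi^m)\rceil>\max(N,n_{k-1})$, where $n_0=1$.

*The induction continues.* Every point of $\mathcal X_k$ has the form

$$Y(w)+\eta+e,\qquad\eta\in\mathcal X_{k-1},\quad|e|\le\delta,\tag{3.10}$$

where the word $w$ records the components of level $k$. In case (a) of Lemma 3.6, the distance of this point from $x$ is at least $3\beta_k-2\delta>2\beta_k$. In case (b) the distance also exceeds $2\beta_k$, by the choice of $B$ and because $y\ge x\ge3\beta_k$. In case (c) the point is at least $x+\delta$. So $x\notin\mathcal X_k$, and only case (c) can bring a point of $\mathcal X_k$ within $2\beta_k$ of $x$.

*Properties of the law.* By condition 1, the positive levels have total probability at most $1/2$, the density is infinitely differentiable, and (C.2) holds. The same condition gives $E|Z|\le2$ and $E\Theta(|Z-EZ|)<\infty$.

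Obtain $X_t^{(k)}\in\mathcal X_k$ from $X_t$ by replacing all innovations of level above $k$ with $0$. Condition 2 at the later stages and Markov's inequality give

$$P\big(|X_t-X_t^{(k)}|>\delta\big)\le\pi^{m+1}.\tag{3.11}$$

*The point is admissible.* For $0\le j<N$, let $\Omega_j$ be the event on which $\Omega$ occurs, $Z_{-i_\mu-j}$ has label $(k,\mu)$ for every $\mu$, and no other lag in $[L,Q]$ has level $k$. These events are disjoint, and $P(\Omega_j)\ge p\pi^m/2$ by condition 3.

On $\Omega_j$, the representation (3.10) of $X_0^{(k)}$ has $|Y(w)-y|\le\delta$, by (3.7), and $\xi\le\eta\le\xi+3\delta$. Thus $x+\delta\le X_0^{(k)}\le x+8\delta$. Since $9\delta=\gamma\beta_k$, inequality (3.11) yields

$$EK^2\big((x-X_0)/\beta_k\big)\ge\gamma^2(Np/2-1)\pi^m\ge k^2\pi^m.$$

Set $b_n=\beta_k$ for $n_k\le n<n_{k+1}$. Then $b_n\to0$, and $nv_n(x)\ge k$ in this range. Also $nb_n\to\infty$, because $v_n(x)\le Mb_n$.

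*The window is empty.* Suppose that $|X_t-x|\le\beta_k$ for some $1\le t\le n_k$. Then either the event in (3.11) occurs at time $t$, or case (c) holds for $X_t^{(k)}$.

By (3.11) and condition 3, the first possibility and the first alternative in (c) together have probability at most $\pi^m$ for each $t$. The second alternative in (c) says that, for some $0\le j<N$, the innovation $Z_{t-j-i_\mu}$ has label $(k,\mu)$ for every $\mu$. For given $t$ and $j$ this event has probability $\pi^m$. It depends only on $t-j$, which takes fewer than $n_k+N$ values. By condition 4,

$$P\big(f_{n_k}(x)\ne0\big)\le(2n_k+N)\pi^m\le3n_k\pi^m\le6/k.$$

This proves (2.2). ∎

**Remark.** The point just constructed is a zero of $f$, since the case $f(x)>0$ of part (i) did not use (C.6). In the positive results, $nv_n(x)$ may be replaced by the observable quantity $\sum_tK^2((x-X_t)/b_n)$. Indeed, $\sum_tG_i^2(X_t)-1-D_n(G_i^2)$ is a sum of martingale differences with variance at most $\|G_i\|_\infty^2\to0$.

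Finally, we return to the class of coefficients considered in [6]. Under (1.3), $\#\{r:|a_r|>\varepsilon\}\le j+M\varepsilon^{-2}j^{-3-\sigma}$ for every $j\ge1$. So (C.5) holds with $a=2+\sigma/2$ and $q=2$. The coefficients $a_r=(r+1)^{-2-\sigma/2}$ satisfy (1.3), and Theorem 2.1 gives

**COROLLARY 3.7.** *Fix $\sigma>0$, a kernel satisfying* (C.3), *and bandwidths as in* (1.2). *Convergence* (2.1) *holds for all admissible sequences and all processes* (1.1) *satisfying* (C.1), (C.2) *and* (1.3) *if and only if $nb_n^{4+\sigma}=\mathcal O(1)$.*
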